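\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[sc]{mathpazo}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lem}[thrm]{Lemma}
\newtheorem{prop}[thrm]{Proposition}
\newtheorem{cor}[thrm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thrm]{Definition}
\newtheorem{remark}[thrm]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\sfQ}{\mathsf{Q}}
\newcommand{\sfS}{\mathsf{S}}
\newcommand{\sfT}{\mathsf{T}}
\newcommand{\sfF}{\mathsf{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cp}{C_{\mathrm{part}}}

\title{Random partitions and a constant-factor classification\\ of multipartite subentropy inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

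\begin{document}
\maketitle

\begin{abstract}
We prove that for every finite-dimensional multipartite pure state there is a random partition of the parties such that the subentropy of each subsystem equals, within a factor $729$, the probability that the subsystem splits a block. The factor depends on neither the number of parties nor their dimensions. It follows that the optimal constant in any homogeneous, dimension-free linear inequality between subentropies is given, within the same factor, by a maximum over set partitions. Mixed states are covered by purification; in particular, subentropy satisfies Shearer's inequality up to this factor. The same conclusions hold for the linear entropy and, with a factor depending only on $q$, for the Tsallis entropy of any order $q>1$. For the Nichols--Wootters entropies of index $k$ in ambient dimension $D$, a positive combination of partitions gives a uniformly bounded factor exactly when $D/k$ stays bounded. For the von Neumann entropy no bounded factor is possible. As an application, the subentropies or purities of $O(\log n)$ fixed subsystems determine the distance of any $n$-party pure state from the fully product states up to an absolute factor.
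\end{abstract}

\tableofcontents

\section{Introduction}

Which inequalities does the subentropy satisfy when there are more than two parties? We answer this question, up to one absolute constant, for all homogeneous linear inequalities that hold in every finite dimension. The subentropies of a pure state behave like the probabilities that subsystems split a random partition of the parties. An inequality can therefore be tested on partitions alone, and the loss in doing so does not grow with the number of parties or the number of terms.

The subentropy $\sfQ$ is the optimal lower bound on the accessible information of pure-state ensembles with a given average~\cite{JRW}. It is joined to the von Neumann entropy $\sfS$ by the family $\sfS_k^{(D)}$ of Nichols and Wootters~\cite{NW}. Its subadditivity, conjectured by Datta, Dorlas, Jozsa and Benatti~\cite{DDJB}, was proved by Zhang, Zhang and Ma~\cite{ZZM} and independently by Patil~\cite{Patil}. Zhang, Zhang and Ma also showed that strong subadditivity fails for every $k\geqslant2$. This removes the standard tool for comparing overlapping subsystems, and it raises for subentropy the question that Pippenger~\cite{Pippenger} asked for $\sfS$: what are all the inequalities?

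The Tsallis entropies of order $q>1$ are in the same position. They are subadditive~\cite{Audenaert} but not strongly subadditive~\cite{PV}, and Linden, Mosonyi and Winter~\cite{LMW} asked which further inequalities constrain the corresponding R\'enyi entropies. Most is known for the linear entropy, $q=2$. Rains' shadow inequalities~\cite{Rains} hold for any number of parties but are incomplete. Morelli and Huber~\cite{MH} recently found a complete list for mixed states of three parties. They asked what happens for more parties, and for a principle behind the list.

Our main result supplies such a principle for any number of parties, at the cost of a constant. For each finite-dimensional pure state there is one random partition $\cP$ such that, for all subsystems $X$ simultaneously,
\[
 \sfQ(\rho_X)\leqslant\Pr\{X\text{ splits a block of }\cP\}\leqslant729\,\sfQ(\rho_X).
\]
The same $\cP$ serves for every Tsallis entropy with $q>1$, with constants depending only on $q$. Conversely, each partition is realized in the limit by a product of GHZ states. The optimal constant in a homogeneous linear inequality is thus determined within a bounded factor. For subentropy the factor cannot be replaced by one, and we do not determine the exact inequalities.

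Two consequences describe what remains of strong subadditivity. Every homogeneous linear inequality for $\sfS$ with $r$ terms on its smaller side holds for $\sfQ$ up to a factor $729r$, and the order $r$ is optimal. When there is only one term on the smaller side, it is enough to check the inequality on single Bell pairs. For $\sfS$, Gharahi~\cite{Gharahi} proved an exact Bell-pair criterion when the bounded subsystem has at most two parties. We show that for $\sfS$ and general subsystems this criterion fails by an unbounded factor. Within the Nichols--Wootters family, the two behaviours are separated by the boundedness of $D/k$.

The partition is produced by measuring three copies of the state. A block of parties is tested for invariance under cyclic permutation of its copies. A block that passes is disentangled from the rest, and a block that fails is forced by symmetry to be highly entangled. Among highly entangled blocks there are always two that no weakly entangled cut separates. We merge these and measure again. A supermartingale bounds the probability that a given cut is ever crossed, and a martingale bounds it from below. No error is summed over the steps.

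The ingredients have precedents. Local tests of permutation symmetry underlie the product test~\cite{MKB,HM}, and the monotone that gives our supermartingale is one of Vidal's~\cite{Vidal}. Contracting a pair that no light cut separates is the idea behind pendant pairs in graphs and symmetric submodular functions~\cite{Mader,NI,Queyranne}. Our cut function is not submodular, so we prove the required statement directly.

Section~\ref{sect:prelim} fixes notation and recalls the facts we use. Section~\ref{sect:main} states the results, and Section~\ref{sect:app} applies them to testing product states. The proofs are in Section~\ref{sect:proofs}, and Section~\ref{sect:end} lists open questions. Appendix~\ref{app:A} contains the single-system estimates.

\section{Preliminaries}\label{sect:prelim}

\subsection{Notation and the entropies}

Hilbert spaces are finite-dimensional and logarithms are natural unless a base is shown. Put $[n]=\{1,\ldots,n\}$, $H_k=\sum_{j\leqslant k}1/j$ and $\eta(x)=-x\log x$, and let $\gamma$ be Euler's constant. For a unit vector $\psi\in\cH_1\otimes\cdots\otimes\cH_n$ and $X\subseteq[n]$, the reduced state on $X$ is $\rho_X$. We write
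\[
 \eps(\rho)=1-\lambda_{\max}(\rho),\qquad \eps_\psi(X)=\eps(\rho_X),\qquad \sfT_q(\rho)=1-\Tr\rho^q\quad(q>1).
\]
Thus $\eps_\psi(X)=\eps_\psi(X^c)$. The quantity $\sfT_q$ is the Tsallis entropy without its factor $1/(q-1)$, and $\sfT_2$ is the linear entropy.

Let $D\geqslant2$ and $1\leqslant k\leqslant D$. Choose a uniform $k$-subset of $[D]$, and then a uniform probability vector $(Y_1,\ldots,Y_D)$ supported on it. For a state of dimension at most $D$, with spectrum $\lambda$ padded by zeros to length $D$, the Nichols--Wootters entropy is
\begin{equation}\label{eq:simplex}
 \sfS_k^{(D)}(\rho)=D\,\bbE\,\eta\Big(\sum_i\lambda_iY_i\Big)-(H_k-1).
\end{equation}
The endpoints $\sfS=\sfS_1^{(D)}$ and $\sfQ=\sfS_D^{(D)}$ do not depend on $D$. We use the same symbols for entropies of probability vectors.

\subsection{Known identities and spectral estimates}

We take the following facts from~\cite{NW,ZZM}. The function $\sfS_k^{(D)}$ is concave and Schur concave, vanishes on pure states, and satisfies
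\begin{equation}\label{eq:range}
 \sfQ(\rho)\leqslant\sfS_k^{(D)}(\rho)\leqslant\log D-H_k+1.
\end{equation}
On the uniform vector $u_d$ of length $d$, the value $\sfQ(u_d)=\log d-H_d+1$ increases to $\sup\sfQ=1-\gamma<\frac12$. For independent exponential variables $\xi_i$ of mean one,
\begin{equation}\label{eq:exp}
 \sfQ(\rho)=1-\gamma+\bbE\,\eta\Big(\sum_i\lambda_i\xi_i\Big).
\end{equation}
For a state $\sigma$ of dimension $l\leqslant D$, the augmentation formula is the convex combination
\begin{equation}\label{eq:augment}
 \sfS_k^{(D)}(\sigma)=\binom{D-1}{k-1}^{-1}\sum_{j=1}^{\min(k,l)}\binom{D-l}{k-j}\binom{l-1}{j-1}\sfS_j^{(l)}(\sigma).
\end{equation}

The next lemma compares all these entropies with $\eps$. It is proved in Appendix~\ref{app:A}. The bound $\sfQ\leqslant\eps$ is known; see the proof of~\cite[Proposition 4]{DDJB} and~\cite[Lemma 9]{Patil}.

\begin{lem}[Comparison with the largest eigenvalue]\label{lem:spectral}
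Let $\eps=\eps(\rho)$. Then
\begin{equation}\label{eq:compare}
 \tfrac13\eps\leqslant\sfQ(\rho)\leqslant\eps,\qquad \min(1,q-1)\,\eps\leqslant\sfT_q(\rho)\leqslant q\eps.
\end{equation}
If $\rho$ has dimension at most $D$, and $\beta=\frac{D-k}{D-1}$, $\ell=2+\log\frac Dk$, then
\begin{equation}\label{eq:compareNW}
 \tfrac13\max\{\eps,\beta\eta(\eps)\}\leqslant\sfS_k^{(D)}(\rho)\leqslant\ell\eps+\beta\eta(\eps).
\end{equation}
\end{lem}

\subsection{Partitions and optimal constants}

A set $X\subseteq[n]$ \emph{separates} two parties if it contains exactly one of them. It \emph{splits} a partition $\cP$ of $[n]$ if it separates two parties of one block. Put $s_\cP(X)=1$ in that case, and $s_\cP(X)=0$ if $X$ is a union of blocks.

After its terms are sorted by sign, a homogeneous linear inequality for an entropy $\sfF$ is described by two families $a=(a_X)$ and $b=(b_X)$ of nonnegative numbers.

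\begin{definition}[Optimal constants]
Let $C_\sfF(a,b)$ be the least $C\geqslant0$ such that
\begin{equation}\label{eq:ineq}
 \sum_{X\subseteq[n]}a_X\sfF(\rho_X)\leqslant C\sum_{X\subseteq[n]}b_X\sfF(\rho_X)
\end{equation}
for all $n$-party pure states of all finite local dimensions. Let $\Cp(a,b)$ be the least $C\geqslant0$ such that $\sum_Xa_Xs_\cP(X)\leqslant C\sum_Xb_Xs_\cP(X)$ for all partitions $\cP$ of $[n]$. Either constant is $\infty$ if no such $C$ exists.
\end{definition}

An inequality for mixed states of $n-1$ parties is the special case in which no set with a nonzero coefficient contains the purifying party $n$.

\section{Main results}\label{sect:main}

We begin with the representation by random partitions and deduce the classification of inequalities from it. We then determine how far along the Nichols--Wootters family the representation persists.

\subsection{Random partitions}

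\begin{thrm}[Random partition theorem]\label{th:main}
For every unit vector $\psi\in\cH_1\otimes\cdots\otimes\cH_n$ there is a random partition $\cP$ of $[n]$ whose splitting probabilities $p(X)=\Pr\{X\text{ splits }\cP\}$ satisfy
\begin{equation}\label{eq:main}
 \tfrac23\big(1-\Tr\rho_X^3\big)\leqslant p(X)\leqslant81\big(1-\lambda_{\max}(\rho_X)^3\big)\qquad\text{for all }X\subseteq[n].
\end{equation}
Consequently, for all $X\subseteq[n]$ and all $q>1$,
\begin{gather}
 \sfQ(\rho_X)\leqslant p(X)\leqslant729\,\sfQ(\rho_X),\label{eq:mainQ}\\
 \frac2{3q}\,\sfT_q(\rho_X)\leqslant p(X)\leqslant\frac{243}{\min(1,q-1)}\,\sfT_q(\rho_X).\label{eq:mainT}
\end{gather}
\end{thrm}

There is no additive error, so the estimates remain informative for cuts with arbitrarily little entanglement. They also allow other cuts of the same state to be arbitrarily entangled.

\subsection{Classification of linear inequalities}

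In this subsection $\sfF$ is $\sfQ$ or $\sfT_q$ with $q>1$. Set
\[
 K_\sfQ=729,\qquad K_{\sfT_q}=\frac{729\,q}{2\min(1,q-1)}.
\]
In particular $K_{\sfT_2}=729$.

\begin{thrm}[Classification up to a constant]\label{th:class}
For every $n$ and all nonnegative families $a,b$,
\[
 \Cp(a,b)\leqslant C_\sfF(a,b)\leqslant K_\sfF\,\Cp(a,b).
\]
\end{thrm}

\begin{remark}\label{rem:exact}
The proof shows that every $s_\cP$ is a limit of linear-entropy vectors. The polytope of Morelli and Huber~\cite{MH} lies in the unit cube and has $15$ vertices, so these vertices are the $15$ partitions of the three parties and their purifier. For $\sfT_2$ and $n=4$, their theorem therefore says that no factor is lost.

For subentropy a factor is already needed at $n=4$. Consider
\[
 \sfF(\rho_{12})+\sfF(\rho_{13})+\sfF(\rho_{23})\leqslant C\big[\sfF(\rho_1)+\sfF(\rho_2)+\sfF(\rho_3)+\sfF(\rho_4)\big].
\]
On partitions with block sizes $(2,1,1)$, $(3,1)$, $(2,2)$ and $(4)$, the two sums have ratios $2/2$, $3/3$, $2/4$ and $3/4$. Thus $\Cp=1$. The state $\frac13\sum_{x,y\in\mathbb F_3}|x,y,x+y,x+2y\rangle$ has maximally mixed two-party marginals, and gives $C_\sfQ\geqslant3\sfQ(u_9)/(4\sfQ(u_3))>1.04$.
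\end{remark}

When a single entropy is to be bounded, only pairs of parties matter. For $\emptyset\neq U\subsetneq[n]$, put
\[
 m(U,b)=\min_{i\in U,\;j\notin U}\ \sum_{X\text{ separates }i,j}b_X.
\]

\begin{cor}[Bell-pair criterion]\label{cor:bell}
Every pure state satisfies
\begin{equation}\label{eq:bell}
 m(U,b)\,\sfF(\rho_U)\leqslant K_\sfF\sum_Xb_X\sfF(\rho_X).
\end{equation}
Some state consisting of one Bell pair across $U$, with all other parties unentangled, has $\sum_Xb_X\sfF(\rho_X)=m(U,b)\,\sfF(\rho_U)$.
\end{cor}

\begin{cor}[Approximate Shearer inequality]\label{cor:shearer}
Let $\rho$ be a possibly mixed multipartite state, and let the weights $b_X\geqslant0$ satisfy $\sum_{X\ni i}b_X\geqslant1$ for every party $i$. Then $\sfF(\rho)\leqslant K_\sfF\sum_Xb_X\sfF(\rho_X)$.
\end{cor}

\begin{cor}[Transfer of von Neumann inequalities]\label{cor:transfer}
If $C_\sfS(a,b)\leqslant1$ and $a$ has $r$ nonzero entries, then $C_\sfF(a,b)\leqslant K_\sfF\,r$. For every $r\geqslant1$ there is such a pair $a,b$ with $C_\sfF(a,b)\geqslant r$.
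\end{cor}

The loss in Corollary~\ref{cor:transfer} does not depend on how many applications of strong subadditivity are needed to prove the von Neumann inequality.

\subsection{The Nichols--Wootters family and its von Neumann endpoint}

\begin{prop}[Failure for the von Neumann entropy]\label{prop:RM}
For every integer $r\geqslant1$ there are a pure state of $n=2^{2r+1}$ qubits, a set $U$ and weights $b$ with $m(U,b)=1$ such that
\[
 \sfS(\rho_U)\geqslant\frac{\sqrt r}2\sum_Xb_X\sfS(\rho_X)>0.
\]
\end{prop}

Together with Corollaries~\ref{cor:bell} and~\ref{cor:transfer}, this shows that each of $\sfS$ and $\sfQ$ satisfies inequalities that the other violates by arbitrarily large factors.

Let $K(D,k)$ be the infimum of all $K$ with the following property. For every multipartite pure state of total dimension at most $D$, there are numbers $\nu_\cP\geqslant0$ such that
\begin{equation}\label{eq:NWrep}
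 \sfS_k^{(D)}(\rho_X)\leqslant\sum_\cP\nu_\cP\,s_\cP(X)\leqslant K\,\sfS_k^{(D)}(\rho_X)\qquad\text{for all }X.
\end{equation}
On these states, \eqref{eq:ineq} then holds for $\sfS_k^{(D)}$ with $C=K\,\Cp(a,b)$ whenever $\Cp(a,b)$ is finite.

\begin{thrm}[Dichotomy in the family]\label{th:NW}
For $D\geqslant2$ and $1\leqslant k\leqslant D$,
\[
 K(D,k)\leqslant3^8\Big(2+\log\frac Dk\Big).
\]
Conversely, $K(D,k)\to\infty$ along every sequence with $D/k\to\infty$.
\end{thrm}

\section{Application}\label{sect:app}

The squared trace distance from $\psi$ to the fully product pure states is the geometric measure
\[
 G(\psi)=1-\max_{\phi_1,\ldots,\phi_n}|\langle\psi|\phi_1\otimes\cdots\otimes\phi_n\rangle|^2,
\]
where the $\phi_i$ are unit vectors. In their analysis of the product test, Harrow and Montanaro~\cite{HM} proved that there is an absolute constant $c_0>0$ with
\begin{equation}\label{eq:HM}
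 2^{-n}\sum_{X\subseteq[n]}\sfT_2(\rho_X)\geqslant c_0\,G(\psi).
\end{equation}
See~\cite{BJW} for an optimal analysis of that test. The random partition allows the uniform distribution in \eqref{eq:HM} to be replaced by any other. For $n\geqslant2$ and a probability distribution $\mu$ on subsets of $[n]$, let
\[
 \delta(\mu)=\min_{i\neq j}\mu\{X:X\text{ separates }i,j\}.
\]

\begin{thrm}[Product testing with arbitrary cuts]\label{th:test}
There is an absolute constant $c>0$ such that, for $\sfF\in\{\sfQ,\sfT_2\}$, every $\mu$ and every pure state,
\[
 c\,\delta(\mu)\,G(\psi)\leqslant\bbE_{X\sim\mu}\sfF(\rho_X)\leqslant2G(\psi).
\]
For every $\mu$, some entangled pure state has $\bbE_{X\sim\mu}\sfF(\rho_X)\leqslant\delta(\mu)G(\psi)$. For every $n\geqslant2$ there is a list of $\lceil16\log n\rceil$ subsets whose uniform distribution has $\delta\geqslant\frac14$.
\end{thrm}

A swap test on subsystem $X$ of two copies of $\psi$ rejects with probability $\frac12\sfT_2(\rho_X)$. A single swap test on a set drawn from $\mu$ therefore accepts every product state, and its worst-case ratio of rejection probability to $G(\psi)$ has order exactly $\delta(\mu)$. The $2^n$ subsystems in \eqref{eq:HM} can be reduced to $O(\log n)$, chosen independently of the state. This order is optimal, since fewer than $\log_2n$ sets leave some pair unseparated.

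\section{Proofs of main results}\label{sect:proofs}

Two lemmas drive the construction. The first finds a pair of blocks that can be merged, and the second ensures its hypothesis after each measurement. We then prove the results in the order in which they were stated.

\subsection{A pair that no weakly entangled cut separates}

\begin{lem}[Inseparable pair]\label{lem:pair}
Let $\Phi$ be a pure state of a nonempty finite set of parties, with $\eps_\Phi(\{i\})\geqslant\frac12$ for every party $i$. Then there are two distinct parties such that $\eps_\Phi(T)\geqslant\frac1{81}$ for every set $T$ separating them.
\end{lem}

\begin{proof}
The angle $\arccos|\langle u|v\rangle|$ is a metric on pure states. By the Schmidt decomposition,
\[
 \theta_\Phi(X):=\arcsin\sqrt{\eps_\Phi(X)}
\]
is the distance in this metric from $\Phi$ to the states that are product across $X|X^c$. It is therefore $1$-Lipschitz in $\Phi$. Put $t=\arcsin\frac19$, and suppose that every pair of distinct parties is separated by some $T$ with $\theta_\Phi(T)<t$.

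Choose an inclusion-minimal nonempty set $X$ with $\theta_\Phi(X)<\pi/4$. One exists because the set of all parties has angle zero. By hypothesis $X$ is not a singleton. Take $T$ with $\theta_\Phi(T)<t$ that separates two members of $X$. The sets $A=X\cap T$ and $B=X\setminus T$ are nonempty proper subsets of $X$, so
\[
 \theta_\Phi(A)\geqslant\pi/4,\qquad\theta_\Phi(B)\geqslant\pi/4.
\]
Let $\Phi'$ be product across $T|T^c$ and within angle $t$ of $\Phi$. Its reduced state on $X$ is the tensor product of its reduced states on $A$ and $B$. Largest eigenvalues multiply, and hence
\[
 \cos\theta_{\Phi'}(X)=\cos\theta_{\Phi'}(A)\cos\theta_{\Phi'}(B)\leqslant\cos^2(\pi/4-t).
\]
Now
\[
 \cos^2(\pi/4-t)=\frac12+\frac{\sqrt{80}}{81}<0.62<\frac{\sqrt{80}-1}{9\sqrt2}=\cos(\pi/4+t).
\]
Thus $\theta_{\Phi'}(X)>\pi/4+t$. The Lipschitz property gives $\theta_\Phi(X)>\pi/4$, contradicting the choice of $X$.
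\end{proof}

\subsection{A measurement on three copies}

Give party $i$ the space $\cH_i^{\otimes3}$. For $g\in S_3$ and $B\subseteq[n]$, let $g_B$ permute the three copies by $g$ at every party of $B$. Fix a $3$-cycle $\tau$, and let
\[
 R_B=\tfrac13\big(I+\tau_B+\tau_B^{-1}\big)
\]
be the projector onto the vectors fixed by $\tau_B$. The subgroup generated by $\tau$ is normal of index two. Hence the range of $R_B$ in the space of $B$ is the orthogonal sum of the symmetric and the antisymmetric vectors under $S_3$. Fix an orthonormal basis of this range consisting of such vectors.

Let $M_B$ be the projective measurement on $B$ consisting of the rank-one projectors onto these basis vectors, together with $I-R_B$. We call $B$ \emph{finished} after one of the former outcomes and \emph{active} after the outcome $I-R_B$. Every projector of $M_B$ commutes with all $g_B$ and acts trivially outside $B$. Therefore
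\begin{equation}\label{eq:commute}
 \text{the projectors of $M_B$ commute with $g_X$ whenever $B\subseteq X$ or $B\subseteq X^c$.}
\end{equation}

\begin{lem}[Active blocks are entangled]\label{lem:active}
Let $\Phi$ be a unit vector with $g_{[n]}\Phi=\Phi$ for all $g\in S_3$. If $R_B\Phi=0$, then $\eps_\Phi(B)\geqslant\frac12$.
\end{lem}

\begin{proof}
The reduced state of $\Phi$ on $B$ commutes with every $g_B$ and is supported on $\ker R_B$. Its top eigenspace is thus a representation of $S_3$ inside $\ker R_B$. Both one-dimensional representations of $S_3$ are trivial on $\tau$, so this eigenspace has dimension at least two. The top eigenvalue is therefore at most $\frac12$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

\subsubsection{Construction of the partition}

Start with $\Phi_0=\psi^{\otimes3}$ and the partition into singletons. In steps $1,\ldots,n$, perform $M_{\{1\}},\ldots,M_{\{n\}}$. Then repeat the following step for as long as an active block exists.

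\begin{quote}
Regard the active blocks as parties and choose two of them by Lemma~\ref{lem:pair}, using a fixed rule to break ties. Replace them by their union $B$ and perform $M_B$. The outcome declares $B$ finished or active.
\end{quote}

Write $\Phi_t$ for the normalized state after step $t$. We check that Lemma~\ref{lem:pair} applies each time. A finished block is in a pure state fixed by the cyclic permutation, and it is never measured again. Hence the joint state of the active blocks is pure. By \eqref{eq:commute} with $X=[n]$, every $\Phi_t$ is fixed by all $g_{[n]}$. Each active block $B$ satisfies $R_B\Phi_t=0$, because all measurements since its own have acted on disjoint sets. Lemma~\ref{lem:active} gives $\eps_{\Phi_t}(B)\geqslant\frac12$, which is the required hypothesis. In particular there is never exactly one active block at such a step.

There are at most $n-1$ merges, so all blocks are finished by step $2n-1$. Keep the state unchanged after the process stops, and let $\cP$ be the final partition. Nothing in the construction depends on a chosen subsystem.

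Now fix $X\subseteq[n]$, and let $E$ be the event that $X$ splits $\cP$. Blocks only grow, so $E$ occurs exactly when some merge joins a block inside $X$ to a block inside $X^c$. On $E$, let $t_*+1$ be the first step at which this happens. Off $E$, put $t_*=2n-1$. The pair merged at step $t+1$ is determined by the outcomes up to step $t$, so $t_*$ is a bounded stopping time. Up to and including time $t_*$, the set $X$ is a union of blocks, and every measurement has acted inside $X$ or inside $X^c$.

\subsubsection{The upper bound}

Consider a measurement inside $X^c$, with outcome probabilities $w_y$. The reduced state $\sigma$ on $X$ before the measurement is the average $\sum_yw_y\sigma_y$ of the reduced states after it. Since $\lambda_{\max}$ is convex, $\sum_yw_y\eps(\sigma_y)\leqslant\eps(\sigma)$. For a measurement inside $X$, apply the same argument to $X^c$. Thus $\eps_{\Phi_t}(X)$, stopped at $t_*$, is a nonnegative supermartingale.

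On $E$, the active blocks contained in $X$ at time $t_*$ form a set separating the chosen pair. Finished blocks are pure tensor factors and do not affect $\eps$. Lemma~\ref{lem:pair} therefore gives $\eps_{\Phi_{t_*}}(X)\geqslant\frac1{81}$ on $E$. By optional stopping,
\[
 \tfrac1{81}\Pr(E)\leqslant\bbE\,\eps_{\Phi_{t_*}}(X)\leqslant\eps_{\Phi_0}(X)=1-\lambda_{\max}(\rho_X)^3.
\]

\subsubsection{The lower bound}

Put $Z_t=\|(I-R_X)\Phi_t\|^2\in[0,1]$. If the projectors $P_y$ of a measurement commute with $R_X$, then
\[
 \sum_y\|(I-R_X)P_y\Phi_t\|^2=\|(I-R_X)\Phi_t\|^2.
\]
By \eqref{eq:commute}, the process $Z_t$ stopped at $t_*$ is thus a martingale. Off $E$, the set $X$ ends as a union of finished blocks. Then $\tau_X$ fixes the final state, and $Z_{t_*}=0$. Since $\langle\Phi_0|\tau_X^{\pm1}|\Phi_0\rangle=\Tr\rho_X^3$, we obtain
\[
 \Pr(E)\geqslant\bbE Z_{t_*}=Z_0=\tfrac23\big(1-\Tr\rho_X^3\big).
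\]
This proves \eqref{eq:main}.

\subsubsection{Passage to entropies}

Write $\eps=\eps_\psi(X)$. We have $\Tr\rho_X^3\leqslant(1-\eps)^2$ and $1-(1-\eps)^3\leqslant3\eps$, so \eqref{eq:main} gives
\begin{equation}\label{eq:maineps}
 \tfrac23\eps\leqslant\tfrac23\eps(2-\eps)\leqslant p(X)\leqslant243\,\eps.
\end{equation}
With \eqref{eq:compare}, this proves \eqref{eq:mainT} and the upper bound in \eqref{eq:mainQ}. If $\eps\leqslant\frac12$, then $p(X)\geqslant\eps\geqslant\sfQ(\rho_X)$. If $\eps>\frac12$, then $p(X)\geqslant\frac12>1-\gamma\geqslant\sfQ(\rho_X)$. \qed

\subsection{Proofs for the linear inequalities}

\subsubsection{Proof of Theorem~\ref{th:class}}

Suppose that $C=\Cp(a,b)$ is finite. Averaging its defining inequality over the random partition gives $\sum_Xa_Xp(X)\leqslant C\sum_Xb_Xp(X)$. Equations \eqref{eq:mainQ} and \eqref{eq:mainT} then give $C_\sfF(a,b)\leqslant K_\sfF C$.

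For the other direction, fix a partition $\cP$ and place the state $d^{-1/2}\sum_{x=1}^d|x\rangle^{\otimes B}$ on each block $B$. If $X$ meets exactly $s$ blocks without containing them, the nonzero spectrum of $\rho_X$ is $u_{d^s}$. As $d\to\infty$,
\[
 \sfQ(\rho_X)\to(1-\gamma)s_\cP(X),\qquad\sfT_q(\rho_X)\to s_\cP(X).
\]
Every constant valid in \eqref{eq:ineq} is therefore valid for partitions. \qed

\subsubsection{Proofs of Corollaries~\ref{cor:bell} and~\ref{cor:shearer}}

If $U$ splits $\cP$, some block contains parties $i\in U$ and $j\notin U$. Every set separating $i,j$ also splits $\cP$. Hence
\begin{equation}\label{eq:partbell}
 m(U,b)\,s_\cP(U)\leqslant\sum_Xb_Xs_\cP(X)
\end{equation}
for all $\cP$, and Theorem~\ref{th:class} gives \eqref{eq:bell}. A Bell pair on two parties attaining $m(U,b)$ gives the stated equality.

For Corollary~\ref{cor:shearer}, purify $\rho$ by one more party and let $U$ be the set of original parties. A set $X\subseteq U$ separates $i$ from the purifier exactly when $i\in X$. Thus $m(U,b)\geqslant1$. \qed

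\subsubsection{Proof of Corollary~\ref{cor:transfer}}

The sets $\emptyset$ and $[n]$ have zero entropy and may be ignored. For any other $U$, evaluating the von Neumann inequality on Bell pairs across $U$ gives $a_U\leqslant m(U,b)$. Apply \eqref{eq:bell} to each $U$ with $a_U>0$ and add the results.

For sharpness, take $2r$ parties $A_1,B_1,\ldots,A_r,B_r$, and let $I$ denote von Neumann mutual information. Strong subadditivity~\cite{LR} and the triangle inequality~\cite{AL} give
\[
 I(A_t:A_1\cdots A_{t-1})\leqslant I(A_tB_t:A_1\cdots A_{t-1})\leqslant2\sfS(\rho_{A_tB_t}).
\]
Summation over $t$ yields
\[
 \sum_{t=1}^r\sfS(\rho_{A_t})\leqslant\sfS(\rho_{A_1\cdots A_r})+2\sum_{t=1}^r\sfS(\rho_{A_tB_t}).
\]
On the partition with blocks $\{A_t,B_t\}$, the two sides are $r$ and $1$. Hence $C_\sfF\geqslant\Cp\geqslant r$. \qed

\subsection{Proofs for the Nichols--Wootters family}

\subsubsection{Proof of Proposition~\ref{prop:RM}}

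Index the qubits by the points of $\mathbb F_2^{2r+1}$. Let $\cC$ be the Reed--Muller code of evaluations of polynomials of degree at most $r$. Its dimension is $\sum_{j\leqslant r}\binom{2r+1}j=4^r$. Take $\psi=|\cC|^{-1/2}\sum_{f\in\cC}|f\rangle$.

Let $\cC_X$ be the subcode supported in $X$, and let $\cC|_X$ be the restriction of $\cC$ to $X$. The cosets of $\cC_X\oplus\cC_{X^c}$ in $\cC$ give a Schmidt decomposition with equal coefficients. Since $\dim\cC_X=\dim\cC-\dim\cC|_{X^c}$, we obtain the standard formula
\begin{equation}\label{eq:code}
 \sfS(\rho_X)=\big(\dim\cC|_X+\dim\cC|_{X^c}-\dim\cC\big)\log2.
\end{equation}

Let $U$ be the set of points of Hamming weight at most $r$. The coefficient of a monomial $\prod_{i\in J}x_i$ in a multilinear polynomial is the sum of its values on the points supported in $J$. Restriction to $U$ is therefore injective on $\cC$. Translation by $(1,\ldots,1)$ preserves $\cC$ and exchanges $U$ and $U^c$, so restriction to $U^c$ is also injective. Thus $\sfS(\rho_U)=4^r\log2$.

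For $v\neq0$, let $X_v=\{x:v\cdot x=0\}$. Both $X_v$ and its complement are affine spaces of dimension $2r$. On either one, $\cC$ restricts to all polynomials of degree at most $r$, a space of dimension $\frac12\big(4^r+\binom{2r}r\big)$. By \eqref{eq:code},
\[
 \sfS(\rho_{X_v})=\binom{2r}r\log2\leqslant\frac{4^r}{\sqrt r}\log2.
\]
Give each $X_v$ weight $4^{-r}$, and all other sets weight zero. Two distinct points are separated by exactly $4^r$ of the sets $X_v$, so $m(U,b)=1$. The total weight is less than $2$, and the claim follows. \qed

\subsubsection{Proof of Theorem~\ref{th:NW}}

Apply Theorem~\ref{th:main} to $\psi^{\otimes N}$, regarded as a state of the same parties, and call the splitting probabilities $p_N$. With $\eps=\eps_\psi(X)$, we have $\eps_{\psi^{\otimes N}}(X)=1-(1-\eps)^N$. This number lies between $\frac12\min(1,N\eps)$ and $\min(1,N\eps)$. Hence \eqref{eq:maineps} gives
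\[
 \tfrac13\min(1,N\eps)\leqslant p_N(X)\leqslant243\min(1,N\eps).
\]
If $2^{-J-1}<\eps\leqslant2^{-J}$ for an integer $J\geqslant0$, then $\sum_{j\geqslant1}\min(2^{-j},\eps)=J\eps+2^{-J}$. This sum lies between $\eta(\eps)$ and $2\eta(\eps)+2\eps$. Consequently $W(X)=\sum_{j\geqslant1}2^{-j}p_{2^j}(X)$ satisfies
\[
 \tfrac13\eta(\eps)\leqslant W(X)\leqslant486\big(\eta(\eps)+\eps\big),
\]
and this also holds at $\eps=0$.

With $\beta\leqslant1$ and $\ell\geqslant2$ as in Lemma~\ref{lem:spectral}, the function $V=3\ell p_1+3\beta W$ is a nonnegative combination of the $s_\cP$. By \eqref{eq:compareNW},
\[
 \sfS_k^{(D)}(\rho_X)\leqslant\ell\eps+\beta\eta(\eps)\leqslant V(X)
\]
and
\[
 V(X)\leqslant729\,\ell\eps+1458\big(\beta\eta(\eps)+\eps\big)\leqslant(2187\,\ell+8748)\,\sfS_k^{(D)}(\rho_X)\leqslant3^8\ell\,\sfS_k^{(D)}(\rho_X).
\]
This proves the upper bound on $K(D,k)$.

For the converse, the weight of $j=1$ in \eqref{eq:augment} is $\prod_{i=1}^{l-1}\big(1-\frac{k-1}{D-i}\big)$. For fixed $l$ it tends to one as $D/k\to\infty$, so $\sfS_k^{(D)}(\sigma)\to\sfS(\sigma)$ for each fixed $\sigma$. Fix $r$ and take the state of Proposition~\ref{prop:RM}, whose dimension is eventually at most $D$. Equations \eqref{eq:NWrep} and \eqref{eq:partbell} give
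\[
 \sfS_k^{(D)}(\rho_U)\leqslant K(D,k)\sum_Xb_X\sfS_k^{(D)}(\rho_X).
\]
Therefore $\liminf K(D,k)\geqslant\sqrt r/2$ for every $r$. \qed

\subsection{Proof of Theorem~\ref{th:test}}

A fully product state is product across every cut, so $\eps_\psi(X)\leqslant G(\psi)$. The upper bound follows from \eqref{eq:compare}.

Let $\cP$ be given by Theorem~\ref{th:main}, and let $w$ be the probability that it has a block with at least two parties. Then $w\geqslant p(X)\geqslant\frac13\sfT_2(\rho_X)$ for every $X$. Averaging over all $X$ and using \eqref{eq:HM} gives $w\geqslant\frac13c_0G(\psi)$. Whenever $\cP$ has such a block, an independent set drawn from $\mu$ splits $\cP$ with probability at least $\delta(\mu)$. For both choices of $\sfF$ we conclude that
\[
 729\,\bbE_{X\sim\mu}\sfF(\rho_X)\geqslant\bbE_{X\sim\mu}p(X)\geqslant\delta(\mu)\,w\geqslant\tfrac13c_0\,\delta(\mu)\,G(\psi).
\]
A Bell pair on two parties attaining $\delta(\mu)$ has $G=\frac12$ and $\bbE_{X\sim\mu}\sfF(\rho_X)=\delta(\mu)\sfF(u_2)\leqslant\frac12\delta(\mu)$.

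Finally, draw $M=\lceil16\log n\rceil$ independent uniform subsets. By Hoeffding's inequality, a given pair is separated by fewer than $M/4$ of them with probability at most $e^{-M/8}\leqslant n^{-2}$. A union bound over the $\binom n2$ pairs shows that a suitable list exists. \qed

\section{Concluding remarks}\label{sect:end}

Up to an absolute factor, the homogeneous dimension-free linear inequalities of subentropy are those of set partitions. The counterexample to strong subadditivity in~\cite{ZZM} fits this description: after purification it consists of two entangled pairs, and the corresponding partition violates that inequality. Theorem~\ref{th:class} shows that any violation of such an inequality by a factor greater than $729$ is also witnessed by a partition.

Three questions remain open. The first is the best factor in Theorem~\ref{th:class}, which for subentropy lies between $1.04$ and $729$. The second is the true growth of $K(D,k)$, which we have shown to be unbounded and at most logarithmic in $D/k$. The third concerns nonlinear constraints, of which Lemma~\ref{lem:pair} is an example. For every pure state, is $\sfQ(\rho_X)$ within an absolute factor of $\min\{1,h(X)\}$, where $h$ is the cut function of a weighted hypergraph on the parties? A positive answer would refine Theorem~\ref{th:main} by generating the partition from independently sampled hyperedges.

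\appendix

\section{Proof of the spectral estimates}\label{app:A}

Let $\lambda_1\geqslant\lambda_2\geqslant\cdots$ be the spectrum, so that $\eps=1-\lambda_1$. All claims of Lemma~\ref{lem:spectral} are trivial at $\eps=0$, and we assume $\eps>0$.

\paragraph{Subentropy.}
Concavity gives $\eta(x)\leqslant\eta(\xi_1)-(1+\log\xi_1)(x-\xi_1)$. Take $x=\sum_i\lambda_i\xi_i$, for which $\bbE[x-\xi_1\mid\xi_1]=\eps(1-\xi_1)$. Since $\bbE\,\xi_1\log\xi_1=1-\gamma$ and $\bbE\log\xi_1=-\gamma$, equation \eqref{eq:exp} gives $\sfQ\leqslant\eps$.

For the lower bound, write $\lambda=\sum_dw_du_d$ with $w_d=d(\lambda_d-\lambda_{d+1})$. This is a convex combination, and $\eps=\sum_dw_d(1-1/d)$. Moreover,
\begin{align*}
 \sfQ(u_d)=\sum_{j=2}^d\Big(-\log\big(1-\tfrac1j\big)-\tfrac1j\Big)
 &\geqslant\sum_{j=2}^d\Big(\frac1{2j^2}+\frac1{3j^3}\Big)\\
 &\geqslant\sum_{j=2}^d\frac1{3j(j-1)}=\frac13\Big(1-\frac1d\Big).
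\end{align*}
The last inequality is equivalent, term by term, to $(j-2)(j+1)\geqslant0$. Concavity of $\sfQ$ now gives $\sfQ\geqslant\eps/3$.

\paragraph{Tsallis entropies.}
We have $(1-\eps)^q\leqslant\Tr\rho^q\leqslant(1-\eps)^{q-1}$. For $s>0$, the number $1-(1-\eps)^s$ lies between $\min(1,s)\eps$ and $\max(1,s)\eps$. This completes the proof of \eqref{eq:compare}.

\paragraph{The Nichols--Wootters family.}
For $l=2$, formula \eqref{eq:augment} reads
\begin{equation}\label{eq:ranktwo}
 \sfS_k^{(D)}(1-\eps,\eps)=\beta\big(\eta(\eps)+\eta(1-\eps)\big)+(1-\beta)\sfQ(1-\eps,\eps).
\end{equation}
By \eqref{eq:range}, $\sfS_k^{(D)}(\rho)\geqslant\eps/3$. If $\eps\leqslant\frac12$, then $\lambda$ is majorized by $(1-\eps,\eps)$, and \eqref{eq:ranktwo} gives $\sfS_k^{(D)}(\rho)\geqslant\beta\eta(\eps)$. If $\eps>\frac12$, then $\beta\eta(\eps)\leqslant\eps$. This proves the lower bound in \eqref{eq:compareNW}.

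For the upper bound, put $\lambda'=(0,\lambda_2/\eps,\ldots,\lambda_D/\eps)$. For $z\geqslant0$, the function
\[
 f(y)=\eta(z+\eps y)-\eps\eta(y)
\]
is convex, since $f''(y)=\eps/y-\eps^2/(z+\eps y)\geqslant0$. With $z=(1-\eps)Y_1$, Jensen's inequality gives $f\big(\sum_i\lambda_i'Y_i\big)\leqslant\sum_i\lambda_i'f(Y_i)$. Multiply by $D$ and take expectations. The $Y_i$ are exchangeable and pure states have zero entropy, so \eqref{eq:simplex} yields
\[
 \sfS_k^{(D)}(\lambda)\leqslant\sfS_k^{(D)}(1-\eps,\eps)+\eps\,\sfS_k^{(D)}(\lambda').
\]
By \eqref{eq:ranktwo}, the first term is at most $\beta\eta(\eps)+\eps$, because $\eta(1-\eps)\leqslant\eps$ and $\sfQ(1-\eps,\eps)\leqslant\eps$. By \eqref{eq:range} and $H_k\geqslant\log k$, the second is at most $\eps\big(1+\log\frac Dk\big)$. Their sum is $\ell\eps+\beta\eta(\eps)$. \qed

\begin{thebibliography}{99}

\bibitem{AL} H.~Araki and E.~H.~Lieb, Entropy inequalities, Comm. Math. Phys. \textbf{18}, 160 (1970).

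\bibitem{Audenaert} K.~M.~R.~Audenaert, Subadditivity of $q$-entropies for $q>1$, J. Math. Phys. \textbf{48}, 083507 (2007).

\bibitem{BJW} J.~Beckey, F.~G.~Jeronimo and P.~Wu, An optimal analysis of the product test, arXiv:2607.21477.

\bibitem{DDJB} N.~Datta, T.~Dorlas, R.~Jozsa and F.~Benatti, Properties of subentropy, J. Math. Phys. \textbf{55}, 062203 (2014), arXiv:1310.1312.

\bibitem{Gharahi} M.~Gharahi, Entanglement geometry beyond polygons: graph-theoretic entanglement inequalities, arXiv:2611.25019.

\bibitem{HM} A.~W.~Harrow and A.~Montanaro, Testing product states, quantum Merlin--Arthur games and tensor optimization, J. ACM \textbf{60}, 3 (2013), arXiv:1001.0017.

\bibitem{JRW} R.~Jozsa, D.~Robb and W.~K.~Wootters, Lower bound for accessible information in quantum mechanics, Phys. Rev. A \textbf{49}, 668 (1994).

\bibitem{LR} E.~H.~Lieb and M.~B.~Ruskai, Proof of the strong subadditivity of quantum-mechanical entropy, J. Math. Phys. \textbf{14}, 1938 (1973).

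\bibitem{LMW} N.~Linden, M.~Mosonyi and A.~Winter, The structure of R\'enyi entropic inequalities, Proc. R. Soc. A \textbf{469}, 20120737 (2013).

\bibitem{Mader} W.~Mader, \"Uber minimal $n$-fach zusammenh\"angende, unendliche Graphen und ein Extremalproblem, Arch. Math. \textbf{23}, 553 (1972).

\bibitem{MKB} F.~Mintert, M.~Ku\'s and A.~Buchleitner, Concurrence of mixed multipartite quantum states, Phys. Rev. Lett. \textbf{95}, 260502 (2005).

\bibitem{MH} S.~Morelli and F.~Huber, All the linear entropies of three quantum systems, arXiv:2612.17074.

\bibitem{NI} H.~Nagamochi and T.~Ibaraki, Computing edge-connectivity in multigraphs and capacitated graphs, SIAM J. Discrete Math. \textbf{5}, 54 (1992).

\bibitem{NW} S.~R.~Nichols and W.~K.~Wootters, Between entropy and subentropy, Quantum Inf. Comput. \textbf{3}, 1 (2003).

\bibitem{Patil} P.~Patil, Quantum subentropy: subadditivity and sharp bounds on discrimination error, arXiv:2611.30220.

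\bibitem{PV} D.~Petz and D.~Virosztek, Some inequalities for quantum Tsallis entropy related to the strong subadditivity, Math. Inequal. Appl. \textbf{18}, 555 (2015).

\bibitem{Pippenger} N.~Pippenger, The inequalities of quantum information theory, IEEE Trans. Inf. Theory \textbf{49}, 773 (2003).

\bibitem{Queyranne} M.~Queyranne, Minimizing symmetric submodular functions, Math. Program. \textbf{82}, 3 (1998).

\bibitem{Rains} E.~M.~Rains, Polynomial invariants of quantum codes, IEEE Trans. Inf. Theory \textbf{46}, 54 (2000).

\bibitem{Vidal} G.~Vidal, Entanglement of pure states for a single copy, Phys. Rev. Lett. \textbf{83}, 1046 (1999).

\bibitem{ZZM} L.~Zhang, W.~Zhang and H.~Ma, Subadditivity and the failure of strong subadditivity in the Nichols--Wootters family of entropies, arXiv:2611.15431.

\end{thebibliography}
\end{document}
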